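\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\newtheorem{Theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the Lebesgue-type inequality for the Chebyshev
Greedy Algorithm in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Temlyakov proved a Lebesgue-type inequality for the Weak Chebyshev Greedy
Algorithm applied to a smooth convex function on a Banach space, under
restricted strong convexity and $\ell_1$ incoherence. We give a short
self-contained proof. The simplification comes from applying restricted
strong convexity to the sparse comparison element as well as to the iterate.
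The hypotheses and the exponential rate are unchanged, and the residual term
$(8\gamma^2/\beta+2\gamma)\e^2$ improves to $4\gamma\e^2$.
\end{abstract}

\section{Introduction}

This note concerns greedy methods that look for a sparse near-minimizer of a
convex, Fr\'echet differentiable function $E$ on a real Banach space $X$. Its
purpose is to simplify the proof of the main theorem of Temlyakov's paper
\cite{T}, whose setting we now recall.

Sparsity is measured against a symmetric dictionary $\D=\{\pm g_i\}$, that
is, a symmetric subset of the unit ball of $X$ with dense linear span. An
element is {\it $K$-sparse} if it is a linear combination of at most $K$ of
the $g_i$. The level set $D:=\{x:E(x)\le E(0)\}$ is supposed to be bounded,
and $f_0$ stands for a point at which $E$ is minimal on $D$, and hence on
$X$. The modulus of smoothness of $E$ is
$$
\rho(E,u):=\frac12\sup_{x\in D,\ \|y\|=1}|E(x+uy)+E(x-uy)-2E(x)|.
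$$

The following algorithm was introduced in \cite{Tco}.

\medskip
{\bf Weak Chebyshev Greedy Algorithm (WCGA(co)).} Fix a weakness parameter
$t\in(0,1]$. Start from $G_0:=0$, $\Phi_0:=\{0\}$, and perform two steps for
$m=1,2,\dots$.

(1) Select $\varphi_m\in\D$ with
$$
\ip{-E'(G_{m-1})}{\varphi_m}\ge t\sup_{g\in\D}\ip{-E'(G_{m-1})}{g}.
$$

(2) Let $G_m$ minimize $E$ on $\Phi_m:=\spn\{\varphi_1,\dots,\varphi_m\}$.

\medskip
{\bf $E$-Greedy Chebyshev Algorithm (EGCA(co)).} This variant keeps step (2).
In step (1) it selects a minimizer $\varphi_m$, assumed to exist, of
$g\mapsto\inf_cE(G_{m-1}+cg)$ on $\D$.

\medskip
If $\rho(E,u)\le\gamma u^2$ and $f_0$ lies in the closed convex hull of $\D$,
the error of the WCGA(co) is $O(1/m)$; see \cite{Tco}, and \cite{DT} for a
wider class of algorithms. Exponential rates are known under further
conditions. Shalev-Shwartz, Srebro and Zhang \cite{SSZ} treat the canonical
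basis of $\R^d$. Nguyen and Petrova \cite{NP} treat an orthonormal basis of a
Hilbert space and an exactly sparse minimizer. Both papers assume strong
convexity as an inequality between pairs of points. The exponential rates in
\cite{CP} and \cite{BBF} require a dictionary that norms the dual space. The
theorem of \cite{T} needs none of these restrictions. It rests on the
following three conditions, in which $\gamma,\beta,V>0$ and $r\ge0$. The
third goes back to \cite{TB}.

\medskip
{\bf E1. Smoothness.} $\rho(E,u)\le\gamma u^2$ for all $u\ge0$.

\medskip
{\bf E2. Restricted strong convexity.} Every $S$-sparse $x$ satisfies
$$
\beta\|x-f_0\|^2\le E(x)-E(f_0).
$$

{\bf A. $\ell_1$ incoherence} of an element $f=\sum_{i\in T}x_ig_i$, $|T|=K$.
Write $f_A:=\sum_{i\in A}x_ig_i$. Whenever $A\subset T$ and $\Lambda$ are
disjoint index sets with $|A|+|\Lambda|\le S$,
$$
\sum_{i\in A}|x_i|\le V|A|^r\|f_A-y\|
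\quad\text{for all } y\in\spn\{g_i:i\in\Lambda\}.
$$

Throughout, $c_1:=\beta t^2/(64\gamma V^2)$. Here is the theorem to be proved.

\begin{Theorem}[{\cite[Theorem 1.2]{T}}]\label{T1}
Assume {\bf E1} and {\bf E2}. Let $f$ be a $K$-sparse element with property
{\bf A} and $\|f_0-f\|\le\e$. If $K+m\le S$, the WCGA(co) satisfies
$$
E(G_m)-E(f_0)\le\max\left((E(0)-E(f_0))\,e^{-c_1m/K^{2r}},\
\frac{8\gamma^2}{\beta}\e^2\right)+2\gamma\e^2.
$$
\end{Theorem}

We obtain it from a stronger statement that is easier to prove, because it
involves only values of $E$.

\begin{Theorem}\label{T2}
Assume {\bf E1} and {\bf E2}. Let $f$ be a $K$-sparse element with property
{\bf A}, and put $\delta:=E(f)-E(f_0)$. If $K+m\le S$, the WCGA(co) satisfies
$$
E(G_m)-E(f)\le\max\left((E(0)-E(f))\,e^{-c_1m/K^{2r}},\ \delta\right).
$$
\end{Theorem}

The difficulty in Theorem \ref{T1} is that {\bf E2} controls distances to
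$f_0$, whereas {\bf A} calls for the distance to $f$. The proof in \cite{T}
bridges the gap through $\|f_0-G_n\|$ and $\e$. After a one-step error
reduction lemma, it bounds the unselected coefficients of $f$ from above, and
$E(G_n)-E(f)$ from below, in terms of these two quantities. It then
introduces two step sizes and estimates their ratio, which succeeds while
$\|f_0-G_n\|^2\ge4(\gamma/\beta)\e^2$. A separate smoothness estimate covers
the remaining case.

We observe instead that $f$ is itself sparse, so that {\bf E2} applies to it.
Unless the desired bound already holds, $f$ and $G_n$ therefore lie in one
small ball around $f_0$, which is inequality (\ref{ball}) below. This replaces
the two estimates involving $\e$, the comparison of step sizes, and the
estimate for the remaining case. No auxiliary lemma is needed.

The other ingredients are not new. Inequality (\ref{upper}) is standard, and
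the steps of the chain (\ref{chain}) occur in \cite{T}. Deriving geometric
decay from a lower bound on the squared gradient is Polyak's method \cite{P};
see \cite{KNS} for its relation to quadratic growth conditions such as
{\bf E2}, and \cite{SSZ}, \cite{NP} for related arguments for greedy
algorithms.

Since $\delta\le2\gamma\e^2$ (see (\ref{delta})), Theorem \ref{T2} also
sharpens the conclusion of Theorem \ref{T1} to
\begin{equation}\label{sharp}
E(G_m)-E(f_0)\le\max\left((E(0)-E(f_0))\,e^{-c_1m/K^{2r}},\
2\gamma\e^2\right)+2\gamma\e^2.
\end{equation}
For example, let $r=1/2$ and $\e=CK^{-\alpha}$ with $C,\alpha>0$. Then
$O(K\ln K)$ iterations, if $S$ allows that many, bring the error down to
$4\gamma C^2K^{-2\alpha}$. The ratio $\gamma/\beta$ now affects only the
number of iterations, and not the accuracy reached.

\section{Proofs}

By convexity, for all $x,h\in X$,
\begin{equation}\label{lower}
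E(x+h)\ge E(x)+\ip{E'(x)}{h}.
\end{equation}
For $x\in D$, condition {\bf E1} gives
$E(x+h)+E(x-h)\le2E(x)+2\gamma\|h\|^2$. Subtracting (\ref{lower}), written
for $-h$, leaves
\begin{equation}\label{upper}
E(x+h)\le E(x)+\ip{E'(x)}{h}+2\gamma\|h\|^2,\qquad x\in D,\ h\in X.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $a_n:=E(G_n)-E(f)$. The spaces $\Phi_n$ are nested, so $a_n$ is
nonincreasing and $G_n\in D$. We may assume that $a_m>\delta$, since otherwise
there is nothing to prove. Fix $n<m$; then $a_n>\delta\ge0$.

Both $f$ and $G_n$ are $S$-sparse, and at both points $E$ exceeds $E(f_0)$ by
at most $a_n+\delta\le2a_n$. By {\bf E2}, both lie within $\sqrt{2a_n/\beta}$
of $f_0$. Hence
\begin{equation}\label{ball}
\|f-G_n\|^2\le8a_n/\beta.
\end{equation}

Let $F:=-E'(G_n)$ and $s:=\sup_{g\in\D}\ip{F}{g}=\sup_i|\ip{F}{g_i}|$. The
functional $F$ vanishes on $\Phi_n$, because $G_n$ minimizes $E$ there. Let
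$\Lambda$ be the set of indices of $\varphi_1,\dots,\varphi_n$, and let
$A:=T\setminus\Lambda$. Then $f-G_n\in f_A+\Phi_n$ and
$|A|+|\Lambda|\le K+n\le S$. So (\ref{lower}) and property {\bf A} give
\begin{equation}\label{chain}
a_n\le\ip{F}{f-G_n}=\ip{F}{f_A}\le s\sum_{i\in A}|x_i|\le sVK^r\|f-G_n\|.
\end{equation}
Squaring and inserting (\ref{ball}), we find
$s^2\ge\beta a_n/(8V^2K^{2r})$.

Take $\la:=ts/(4\gamma)$. We have $E(G_{n+1})\le E(G_n+\la\varphi_{n+1})$ and
$\ip{F}{\varphi_{n+1}}\ge ts$, so (\ref{upper}) yields
\begin{equation}\label{step}
a_{n+1}\le a_n-\la ts+2\gamma\la^2=a_n-\frac{t^2s^2}{8\gamma}
\le\left(1-\frac{c_1}{K^{2r}}\right)a_n.
\end{equation}
This holds for every $n<m$, and $1-u\le e^{-u}$ gives
$a_m\le a_0e^{-c_1m/K^{2r}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Since $E'(f_0)=0$, inequality (\ref{upper}) at $x=f_0$ gives
\begin{equation}\label{delta}
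\delta\le2\gamma\|f-f_0\|^2\le2\gamma\e^2.
\end{equation}
By {\bf E2}, $\|f-f_0\|^2\le\delta/\beta\le2\gamma\e^2/\beta$, so the first
inequality in (\ref{delta}) also gives $\delta\le4\gamma^2\e^2/\beta$. Add
$\delta$ to both sides in Theorem \ref{T2}. These two bounds on $\delta$,
together with $E(f)\ge E(f_0)$, give Theorem \ref{T1} and (\ref{sharp}).
\end{proof}

The selection rule was used only for the first inequality in (\ref{step}).
For the EGCA(co), its definition and (\ref{upper}) give, for every $g\in\D$
and $\la\ge0$,
$$
E(G_{n+1})\le E(G_n+\la g)\le E(G_n)-\la\ip{F}{g}+2\gamma\la^2.
$$
Taking the infimum over $g$ yields that same inequality with $t=1$. We have
thus also proved the following statement, which contains
\cite[Theorem 2.1]{T}.

\begin{Theorem}\label{T3}
Theorems \ref{T1} and \ref{T2} and inequality (\ref{sharp}) hold for the
EGCA(co), with $c_1=\beta/(64\gamma V^2)$.
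\end{Theorem}

\end{document}
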